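# The Memory Cost of the Larger View in Online Partial Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial least squares (PLS) finds the directions along which two views, of dimensions $m\ge d$, covary most. Nonconvex online algorithms solve it with storage linear in $m$. When only the direction in the smaller view is wanted, one may hope to save both samples and memory. We determine how much can be saved. Let the leading singular value be of order $\lambda$, and let the gap below it be $\Delta$. With $S$ bits and $q$ passes, squared error $\epsilon$ requires on the order of
$$\frac{\kappa d}{\epsilon\Delta^2}+\frac1{\lambda\Delta}\sqrt{\frac{\kappa md}{\epsilon}},\qquad \kappa=\max\Big\{1,\frac m{qS}\Big\},$$
samples. We match this bound up to polylogarithmic factors whenever $S$ exceeds $d$ by a polylogarithmic factor. Thus an optimal one-pass algorithm needs memory of order $m$, even at sample sizes where the direction in the larger view cannot be estimated. The lower bound controls the Fisher information of a multi-pass memory state. The algorithm combines sketched Hebbian updates with recursive preconditioning.

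## 1 Introduction

The two views of a data set often have very different sizes, as with an image and its tags, or a genome and a few clinical traits. Let $X\in\mathbb R^m$ and $Y\in\mathbb R^d$ be such views, and let $\Sigma=\mathbb EXY^\top$ have singular values $\lambda_1>\lambda_2\ge\cdots$. Rank-one PLS asks for
$$(u,v)=\operatorname*{argmax}_{|x|=|y|=1}x^\top\Sigma y .$$
Throughout, $\lambda_1\asymp\lambda$ and $\lambda_1-\lambda_2\ge\Delta$.

The convex method of Arora et al. (2016) maintains an $m\times d$ matrix. Chen et al. (2017) study a nonconvex Hebbian iteration that stores $O(m+d)$ numbers. Their diffusion analysis, read with dimension $m$, gives squared error $\epsilon$ after $\tilde O(m/(\epsilon\Delta^2))$ samples. Finite-sample bounds for Oja's algorithm (Jain et al., 2016), applied to the symmetrized problem, have the same leading term.

Batch methods can do better on the smaller view. In low-rank matrix denoising, Cai and Zhang (2018) show that the two singular spaces have different minimax rates. Their rate corresponds to $\sqrt{md}$ samples for $v$ when $\lambda,\Delta,\epsilon$ are constants. Since $v$ has only $d$ coordinates, it is not evident that either the sample size or the storage of the Hebbian iteration is necessary.

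We show that with $S$ bits and $q$ passes, the sample complexity of estimating $v$ is
$$N_*=\frac{\kappa d}{\epsilon\Delta^2}+\frac1{\lambda\Delta}\sqrt{\frac{\kappa md}{\epsilon}},\qquad \kappa=\max\Big\{1,\frac m{qS}\Big\}.\tag{1.1}$$
The lower bound (Theorem 4.2) loses only an absolute constant and holds for Gaussian data. The upper bound (Theorem 5.4) loses polylogarithmic factors and needs only a fourth-moment condition. There are three consequences.

1. **The storage cannot be reduced.** Keeping (1.1) at its unrestricted order requires $qS\gtrsim m$, even for $d=2$. For example, let $m=d^3$ and let $\lambda,\Delta,\epsilon$ be constants. One pass with $\tilde O(d^3)$ bits needs about $d^2$ samples. With $d^2$ bits it needs about $d^{5/2}$.
2. **The sample size can be reduced without more storage.** This also holds when both directions are wanted. The optimal rate is then $m/(\epsilon\lambda^2)+d/(\epsilon\Delta^2)$, so only the smaller dimension is divided by the squared gap.
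3. **The $md$ storage of the convex formulation saves at most polylogarithmic factors in samples,** for every gap. Below the threshold $m$, passes and bits are interchangeable.

The closest memory lower bound that we know is due to Dudeja and Hsu (2024). For two views of equal dimension and a weak signal, it has the form $n\lambda^2qS\gtrsim d^2$. Other tradeoffs concern sparse correlations and planted structures (Dagan and Shamir, 2018; Garg et al., 2026) or non-Gaussian components (Pensia et al., 2026). These results do not give the dependence on the aspect ratio, the gap or the accuracy in (1.1). Its second term constrains $n^2qS$ rather than $nqS$.

Our lower bound uses a two-party inequality of Hadar et al. (2019). Reducing a multi-pass algorithm to two-party problems across cuts of the stream follows Dinur (2020) and Li and Lyu (2025). Fisher information was used under communication constraints by Barnes et al. (2020). The additional step here is a representation of the score in independent noise variables, which removes the dependence that the unknown $u$ creates among the samples.

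Our algorithm uses sign sketches (Alon et al., 1999), shift-and-invert iteration (Garber et al., 2016), and recursive Chebyshev preconditioning (Axelsson and Vassilevski, 1989; Spielman and Teng, 2014). Here the recursion serves to save samples and passes.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for random $Z$. For unit vectors, $\operatorname{dist}(x,y)=\min_\pm|x\pm y|$. The letters $c,C$ denote positive absolute constants that may change between lines. Entropy is measured in nats.

## 2 Memory-Restricted Stochastic Optimization

We restrict only what an algorithm carries from one sample to the next.

**Definition 2.1.** An $(n,q,S)$-algorithm reads $n$ i.i.d. samples $(X_t,Y_t)$ in order, $q$ times, and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the current sample, the time and pass indices, and a free random seed $\omega$. The output is a function of the final state $M$ and $\omega$.

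We fix $d\ge2$, $m\ge\max\{2d,m_0\}$, $0<10\Delta\le\lambda\le1$ and $0<\epsilon\le\epsilon_0$. Here $m_0$ is a large absolute constant and $\epsilon_0$ is a small one. The algorithm knows these parameters.

**Assumption 2.2.** The distribution of $(X,Y)$ satisfies:

1. $\mathbb E\langle x,X\rangle^2\langle y,Y\rangle^2\le6$ for all unit vectors $x,y$;
2. $\lambda/2\le\lambda_1\le\lambda$ and $\lambda_1-\lambda_2\ge\Delta$.

An algorithm is *$\epsilon$-accurate* if, under every such distribution, it outputs a unit vector $\hat v$ with $\operatorname{dist}(\hat v,v)^2\le\epsilon$ with probability at least $3/4$. We abbreviate
$$\delta=\frac\Delta\lambda,\qquad k=\min\{m,qS\},\qquad \psi=\frac d{k\delta^2\epsilon},\qquad \Lambda=\log\frac m{\epsilon\Delta}.$$
Then $N_*=m\lambda^{-2}(\psi+\sqrt\psi)$.

## 3 Geometry of the Hard Instances

Our instances have two blocks. The first hides a parameter $\theta$ behind a long nuisance vector $g$. The second narrows the gap, so that $v$ magnifies $\theta$ by a factor of order $1/\delta$.

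Let $m'=m-d$, $\sigma^2=\lambda^2/(4m')$ and $\gamma=10\delta$. For $g\in\mathbb R^{m'}$ and $\theta\in\mathbb R^{d-1}$, define
$$Y\sim N(0,I_d),\qquad X'=\sigma\langle(1,\theta),Y\rangle\,g+\xi,\tag{3.1}$$
where $\xi\sim N(0,I_{m'})$ is independent of $Y$. Given $\tilde\chi\in[0.99,1.01]$, set
$$X=(X',DY),\qquad D=\frac\lambda2\operatorname{diag}(2+\gamma-\tilde\chi,\,2,\dots,2)^{1/2}.\tag{3.2}$$

**Proposition 3.1.** Let $\chi=|g|^2/m'$ and $z=\theta/\gamma$. Suppose that
$$|\chi-1|\le0.01,\qquad|\chi-\tilde\chi|\le0.01\gamma,\qquad|z|\le0.01.\tag{3.3}$$
Then Assumption 2.2 holds. Moreover, for a suitable sign, the first coordinate of $v$ is at least $0.99$, and the vector of its other coordinates is within $0.05|z|$ of $z$.

Appendix A contains the proof. The proposition turns an $\epsilon$-accurate algorithm into an estimator of $\theta$ at squared scale $\delta^2\epsilon$.

## 4 Lower Bound by Fisher Information

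Draw $g\sim N(0,I_{m'})$ once, and run an $(n,q,S)$-algorithm on samples $(X'_t,Y_t)$ from (3.1). We measure what its final state reveals about $\theta_j$, with and without knowledge of $g$:
$$J_j^g=\mathbb E\big(\partial_{\theta_j}\log\mathbb P_\theta(M\mid g,Y_{1:n},\omega)\big)^2,\qquad J_j=\mathbb E\big(\partial_{\theta_j}\log\mathbb P_\theta(M\mid Y_{1:n},\omega)\big)^2 .$$
Let $\rho=n\sigma^2$, the total signal-to-noise ratio of one coordinate of $g$.

**Theorem 4.1.** For $|\theta|\le1$ and every $j$:

**[a]** $J_j^g\le Ck\rho$, even if the initial state is an arbitrary function of $g$;

**[b]** $J_j\le C(k\rho^2+1)$, if the initial state does not depend on $g$.

The proof is in Appendix B.2. Each coordinate of $X'$ carries information of order $\min\{\rho,\rho^2\}$ about $\theta_j$. The theorem says that an algorithm collects this amount from only $O(qS)$ coordinates, however it uses its passes. Combining it with Proposition 3.1 gives our main result.

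**Theorem 4.2.** If $S\ge\log(1/\delta)$, every $\epsilon$-accurate $(n,q,S)$-algorithm has $n\ge cN_*$. This remains true if accuracy is required only for Gaussian distributions.

The proof is in Appendix B.3.

## 5 Matching Rate by Recursive Preconditioning

The vector $v$ is the top eigenvector of $A=\Sigma^\top\Sigma/\lambda^2$. We have $0\preceq A\preceq I$, and the two largest eigenvalues satisfy $a_1-a_2\ge\delta/2$. We first price a noisy product with $A$, and then arrange the products so that few need to be precise.

### 5.1 Sketched Hebbian Queries

Let $R\in\{\pm r^{-1/2}\}^{r\times m}$ have independent uniform signs. Given $x\in\mathbb R^d$, a *round* starts from $w=0$ and $x'=0$ and reads two batches of $\tau$ samples:
$$\text{first batch: } w\leftarrow w+\tau^{-1}RX_tY_t^\top x,\qquad \text{second batch: } x'\leftarrow x'+\tau^{-1}Y_tX_t^\top R^\top w .$$
A *query* divides a segment of the stream into $b$ rounds and scans it $p$ times. It draws a new $R$ for each round of each scan, and returns the average of the vectors $x'/\lambda^2$. The result is $\hat Ax$, for a matrix $\hat A$ determined by the segment and the signs. A query stores $O(r+d)$ numbers.

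**Proposition 5.1.** Let $\eta\in(0,1]$ and $\psi'=d/(\eta^2\min\{m,pr\})$. Under Assumption 2.2, one can choose $\tau,b$ so that the segment has at most $Cm\lambda^{-2}(\psi'+\sqrt{\psi'})$ samples and
$$\mathbb E\langle y,(\hat A-A)x\rangle^2\le\frac{\eta^2}{2d}|x|^2|y|^2\quad\text{for all }x,y.\tag{5.1}$$

The proof is in Appendix C.1. We call $\eta$ the *tolerance* of the query.

The usual analysis of Oja's iteration calls for about $1/\delta$ queries of tolerance $\sqrt{\delta\epsilon}$. Even with one pass, this overshoots the second term of (1.1) by $\delta^{-1/2}$. To share both samples and passes efficiently, we need to make $\sum_i\eta_i^{-2/3}$ small. We call this sum over the queries the *cost*.

### 5.2 Solving Linear Systems with Few Precise Queries

**Proposition 5.2.** Let $h,\beta\in(0,1]$. Let $B$ be self-adjoint on a Hilbert space $\mathcal H$, with $hI\preceq B\preceq4I$. Suppose that a query of tolerance $\eta$ at $x$ returns $Bx+e$ with $\|e\|_{\mathcal H}\le\eta\|x\|_{\mathcal H}$. There is a procedure that, given $y$, returns $z$ with
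$$\|z-B^{-1}y\|_{\mathcal H}\le\beta\|y\|_{\mathcal H}/h$$
at cost at most $C(\beta h)^{-2/3}\log(2/\beta)$. It stores $O(\log(2/h))$ vectors. It uses only queries and linear combinations, whose tolerances and coefficients depend only on $h$ and $\beta$.

The proof is in Appendix C.2. Up to a logarithm, solving the whole system costs as much as a single query of tolerance $\beta h$. We apply this in spaces of square-integrable random vectors, so the variance bound (5.1) suffices.

### 5.3 Convergence to the Leading Direction

The algorithm has two phases. The first moves a shift $\mu$ down toward $a_1$. The second applies the power method to $(\mu I-A)^{-1}$.

**Proposition 5.3.** Given independent queries satisfying (5.1), one can find $\hat v$ with $\operatorname{dist}(\hat v,v)^2\le\epsilon/2$ with probability at least $0.95$, storing $O(\Lambda)$ vectors. The tolerances are fixed in advance, and the total cost is $W\le\Lambda^C(\delta^2\epsilon)^{-1/3}$.

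The proof is in Appendix C.3. We now give each query a share of the passes proportional to its cost.

**Theorem 5.4.** There is an absolute constant $C_0$ with the following property. For all $q\ge1$ and $S\ge d\Lambda^{C_0}$, some $(n,q,S)$-algorithm with $n\le\Lambda^{C_0}N_*$ is $\epsilon$-accurate. Its success probability is at least $0.9$.

The proof, including finite precision, is in Appendix C.4.

### 5.4 Extension to Both Directions

We return to the task considered by Chen et al. (2017).

**Corollary 5.5.** Consider estimating both $u$ and $v$ to squared distance $\epsilon$, with probability $3/4$, under Assumption 2.2. Let
$$N_{\rm pair}=\frac m{\epsilon\lambda^2}+\frac d{\epsilon\Delta^2}.$$
One pass, $m\Lambda^C$ bits and $\Lambda^CN_{\rm pair}$ samples suffice. For every $q$ and $S$, at least $cN_{\rm pair}$ samples are necessary.

The proof is in Appendix C.5. Up to logarithms, the gain over $m/(\epsilon\Delta^2)$ is a factor of $\min\{m/d,\lambda^2/\Delta^2\}$.

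## 6 Discussions

For rank-one PLS, the linear storage of nonconvex methods is both necessary and sufficient for the best one-pass sample complexity, up to logarithms. Three questions remain.

1. We have not optimized the logarithms, and the constant in the recursion of Proposition 5.2 is very large. A practical step-size schedule that attains (1.1) without knowing $\lambda$ and $\Delta$ would be useful.
2. At higher rank, the relevant gap lies inside the spectrum. Our Chebyshev step uses a gap at the edge, so passes and bits may no longer be interchangeable.
3. Suppose each entry is observed independently with probability $p$. Filling in zeros and dividing each view by $\sqrt p$ preserves Assumption 2.2 with parameters $(p\lambda,p\Delta)$. Hence $\tilde O(p^{-2}N_*)$ samples suffice. We have not proved a matching lower bound for that observation model.

## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* **58**.

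Arora, R., Mianjy, P. and Marinov, T. (2016). Stochastic optimization for multiview representation learning using partial least squares. *ICML*.

Axelsson, O. and Vassilevski, P. S. (1989). Algebraic multilevel preconditioning methods I. *Numer. Math.* **56**.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* **21**.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46**.

Chen, Z., Yang, L. F., Li, C. J. and Zhao, T. (2017). Dropping convexity for more efficient and scalable online multiview learning. arXiv:1702.08134.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*.

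Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Garber, D., Hazan, E., Jin, C., Kakade, S. M., Musco, C., Netrapalli, P. and Sidford, A. (2016). Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*; arXiv:1901.09100.

Jain, P., Jin, C., Kakade, S. M., Netrapalli, P. and Sidford, A. (2016). Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.

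Li, Q. and Lyu, X. (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.

Pensia, A., Gupta, D., Verchand, K. A., Sharan, V. and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Spielman, D. A. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* **35**.

## A Detailed Proofs for Section 3

*Proof of Proposition 3.1.* From (3.1) and (3.2),
$$\Sigma^\top\Sigma=\frac{\lambda^2}4(2I+\gamma H),\qquad H=\begin{pmatrix}1+(\chi-\tilde\chi)/\gamma&\chi z^\top\\ \chi z&\chi\gamma zz^\top\end{pmatrix}.$$
By (3.3) and $\gamma\le1$, the matrix $H$ is within $0.03$ of $e_1e_1^\top$ in operator norm. So its top eigenvalue $\nu$ lies in $[0.97,1.03]$, and the others lie in $[-0.03,0.03]$. Hence $\lambda^2/2\le\lambda_1^2\le\lambda^2$ and
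$$\lambda_1-\lambda_2\ge\frac{0.94\gamma\lambda^2/4}{2\lambda}\ge\Delta .$$
The pair $(X,Y)$ is centered Gaussian with $\operatorname{Cov}X\preceq I+\Sigma\Sigma^\top\preceq2I$. The moment in Assumption 2.2 is therefore at most $3\cdot2\cdot1=6$.

The last $d-1$ rows of $Hv=\nu v$ give $v\propto(1,sz)$, where $s=\chi/(\nu-\chi\gamma|z|^2)\in[0.96,1.045]$. Normalizing multiplies this vector by a number in $[0.9999,1]$. ∎

## B Detailed Proofs for Section 4

### B.1 Three Lemmas

For an interval $I$ of sample indices, let $\Pi_I$ list the states in which the $q$ passes enter and leave $I$. Its entropy is at most $2qS$.

**Lemma B.1.** Run a deterministic algorithm on independent inputs $Z_1,\dots,Z_n$, and partition the indices into intervals. Given $\Pi=(\Pi_I)_I$, the blocks $Z_I$ are independent, and the law of $Z_I$ depends only on $\Pi_I$. Consequently, for centered square-integrable $F_I=F_I(Z_I)$,
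$$\Big\|\mathbb E\Big[\sum_IF_I\,\Big|\,M\Big]\Big\|^2\le\sum_I\big\|\mathbb E[F_I\mid\Pi_I]\big\|^2 .$$

*Proof.* An attainable value of $\Pi$ occurs exactly when each block carries each of its $q$ entry states to the matching exit state. This event is a product of sets, and the factor for $I$ is determined by $\Pi_I$. The first claim follows.

For $I\ne I'$, conditional independence gives
$$\mathbb E\big[\mathbb E[F_I|\Pi]\,\mathbb E[F_{I'}|\Pi]\big]=\mathbb EF_IF_{I'}=0.$$
Since $M$ is a function of $\Pi$, Jensen's inequality finishes the proof. ∎

The next lemma is the local form of inequality (10) of Hadar et al. (2019). We include a direct proof.

**Lemma B.2.** Let $x,z\sim N(0,I_{m'})$ be independent. Suppose they are also conditionally independent given a finite-valued $\Pi$. Then
$$\big\|\mathbb E[\langle x,z\rangle\mid\Pi,x]\big\|^2\le\min\{m',\,2H(\Pi)\}.$$

*Proof.* Put $U=\mathbb E[xx^\top|\Pi]$, $\bar z=\mathbb E[z|\Pi]$ and $V=\operatorname{Cov}(z|\Pi)$. The left side equals $\mathbb E\bar z^\top U\bar z$. Since $m'=\mathbb E\langle x,z\rangle^2=\mathbb E\operatorname{tr}U(V+\bar z\bar z^\top)$, it also equals $m'-\mathbb E\operatorname{tr}UV$, which is at most $m'$.

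Applying $1-s\le-\log s$ to the eigenvalues of $U^{1/2}VU^{1/2}$ gives
$$m'-\mathbb E\operatorname{tr}UV\le-\mathbb E\log\det U-\mathbb E\log\det V\le2I(x;\Pi)+2I(z;\Pi).$$
The second inequality is the Gaussian maximum-entropy bound. As $x$ and $z$ are independent, $I(x;\Pi)+I(z;\Pi)\le H(\Pi)$. ∎

**Lemma B.3.** Let a matrix $Z$ have $m'$ independent $N(0,\Omega_\alpha)$ columns, where $\Omega_\alpha$ is smooth in $\alpha$. At a given $\alpha$, suppose $Z=Z_0+\sqrt s\,\zeta$. Here $s>0$, the matrix $\zeta$ is standard Gaussian, and $Z_0$ is Gaussian and independent of $\zeta$. For bounded measurable $f$,
$$\partial_\alpha\mathbb Ef(Z)=\frac1{2s}\mathbb E\big[f(Z)\operatorname{tr}\big(\partial_\alpha\Omega_\alpha\,(\zeta\zeta^\top-m'I)\big)\big].$$

*Proof.* For $\alpha'$ near $\alpha$, realize $Z$ by keeping the law of $Z_0$ and giving the columns of $\zeta$ covariance $I+(\Omega_{\alpha'}-\Omega_\alpha)/s$. Differentiate the density of $\zeta$ at $\alpha'=\alpha$. ∎

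### B.2 Proof of Theorem 4.1

Put $a_t=\langle(1,\theta),Y_t\rangle$ and $b_t=\partial_{\theta_j}a_t$. These are centered Gaussians of variance at most $2$. We condition on $(Y_{1:n},\omega)$ and average over them at the end.

**Part [a].** Given $g$, the samples $X_t'=\sigma a_tg+\xi_t$ are independent, with score $\sigma\sum_tb_t\langle g,\xi_t\rangle$. The score of $M$ is the conditional expectation of this sum. By Lemma B.1 with singleton intervals, its second moment is at most
$$\sigma^2\sum_tb_t^2\,\big\|\mathbb E[\langle g,\xi_t\rangle\mid\Pi_t,g]\big\|^2.\tag{B.1}$$

Fix $t$ and put $\alpha=\sigma a_t$. The coordinate pairs of $(g,X_t')$ are independent, with covariance
$$\Omega_\alpha=\begin{pmatrix}1&\alpha\\\alpha&1+\alpha^2\end{pmatrix}\succeq sI,\qquad s=\frac1{2+\alpha^2}.$$
The inequality holds because the determinant is $1$ and the trace is $1/s$. We may therefore write $(g,X_t')=Z_0+\sqrt s\,(\zeta_1,\zeta_2)$ as in Lemma B.3, independently of the other noise vectors $\xi_{-t}$.

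For a fixed bounded function $f(g,X_t',\xi_{-t})$, compute $\partial_\alpha\mathbb Ef$ in two ways: from the density of $X_t'$ given $g$, and from Lemma B.3. This gives
$$\mathbb E[f\,\langle g,\xi_t\rangle]=s^{-1}\mathbb E\big[f\,\big(\langle\zeta_1,\zeta_2\rangle+\alpha(|\zeta_2|^2-m')\big)\big].$$
At the given $\theta$, the pair $(\Pi_t,g)$ is a function of $(g,X_t',\xi_{-t})$. Therefore
$$\mathbb E[\langle g,\xi_t\rangle\mid\Pi_t,g]=s^{-1}\mathbb E\big[\langle\zeta_1,\zeta_2\rangle+\alpha(|\zeta_2|^2-m')\mid\Pi_t,g\big].\tag{B.2}$$

Now condition on $(Z_0,\xi_{-t})$. The vector $\zeta_2$ determines sample $t$. The vector $\zeta_1$ determines $g$, the initial state and all other samples. A value of $\Pi_t$ occurs exactly when sample $t$ and the rest of the stream each produce the transitions that it prescribes. Thus each level set of $\Pi_t$ is a product set in $(\zeta_1,\zeta_2)$, and Lemma B.2 applies.

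By Jensen's inequality, the second moment of (B.2) is at most $Cs^{-2}(k+m\alpha^2)$. Insert this in (B.1) and average over $Y_{1:n}$. Since $m\sigma^2\le1$,
$$J_j^g\le Cn\sigma^2(k+m\sigma^2)\le Ck\rho .$$

**Part [b].** By appending ignored samples, assume that $n$ is a power of two. The matrix with rows $X_t'$ is $\sigma ag^\top+\xi$. Its columns are independent, with covariance $I+\sigma^2aa^\top$. The derivative of this covariance in $\theta_j$ is $\sigma^2(ab^\top+ba^\top)$.

Apply Lemma B.3 with $\zeta=\xi$ and $s=1$. It shows that the score of $M$ is $\sigma^2\mathbb E[Q|M]$, where
$$Q=\sum_ta_tb_t(|\xi_t|^2-m')+\sum_{t\ne t'}a_tb_{t'}\langle\xi_t,\xi_{t'}\rangle .$$
By Jensen's inequality, it suffices to bound $\|\mathbb E[Q|M,g]\|$. Given $g$, the algorithm is a deterministic algorithm on the independent inputs $\xi_t$.

The first sum has second moment $2m'\sum_ta_t^2b_t^2$, which averages to at most $Cmn$.

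In the second sum, assign each pair to the smallest dyadic interval containing it. An interval $I$ whose halves $I',I''$ have length $\ell$ receives
$$F_I=\Big\langle\sum_{I'}a_t\xi_t,\sum_{I''}b_t\xi_t\Big\rangle+\Big\langle\sum_{I'}b_t\xi_t,\sum_{I''}a_t\xi_t\Big\rangle .$$
By Lemma B.1, the halves are independent given $(\Pi_{I'},\Pi_{I''})$. This pair determines $\Pi_I$ and has entropy at most $4qS$. Apply Lemma B.2 to the normalized sums:
$$\|\mathbb E[F_I\mid\Pi_I,g]\|^2\le Ck\big(|a_{I'}|^2|b_{I''}|^2+|b_{I'}|^2|a_{I''}|^2\big).$$
The right side averages to at most $Ck\ell^2$. By Lemma B.1 again, the $n/(2\ell)$ intervals of this length together contribute a squared norm of at most $Ckn\ell$.

The triangle inequality over $\ell=1,2,4,\dots,n/2$ now gives
$$J_j\le C\sigma^4\Big(\sqrt{mn}+\sum_\ell\sqrt{kn\ell}\Big)^2\le C(\rho+k\rho^2)\le C(1+k\rho^2).\qquad∎$$

### B.3 Proof of Theorem 4.2

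**Amplification.** Run a constant number of independent copies of the algorithm on disjoint segments. Select an output within distance $2\sqrt\epsilon$ of more than half of the outputs. With probability at least $0.999$, such an output exists and satisfies $\operatorname{dist}(\hat v,v)\le3\sqrt\epsilon$. This multiplies $n$ and $S$ by constants and leaves $q$ unchanged.

**Prior.** Let $R_0=60\sqrt\epsilon\le0.01$ and $h=R_0/\sqrt{d-1}$. Draw the $z_j$ independently with density $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$. Put $\theta=\gamma z$, and draw $g\sim N(0,I_{m'})$ independently.

An algorithm that knows $\tilde\chi$ can build the samples (3.2) from the samples (3.1). We choose $\tilde\chi$ in two ways.

- If $\psi\ge1$, round $\chi$ to a grid of mesh at most $0.01\gamma$ in $[0.99,1.01]$. Put the result in the initial state and keep it there. This takes $O(\log(1/\delta))=O(S)$ bits. Since $m\ge m_0$, (3.3) holds with probability at least $0.999$. Theorem 4.1[a] bounds the information about each $\theta_j$ by $\bar J=Ck\rho$.
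- If $\psi<1$, take $\tilde\chi=1$. Now $m\delta^2\ge k\delta^2>1/\epsilon_0$, and $\operatorname{Var}\chi=2/m'$. By Chebyshev's inequality, (3.3) again holds with probability at least $0.999$. Theorem 4.1[b] gives the bound $\bar J=C(k\rho^2+1)$.

**Estimator.** Give $\hat v$ a nonnegative first coordinate. Let $\hat z$ be the projection of its other coordinates onto the ball of radius $R_0$. By Proposition 3.1, with probability at least $0.99$,
$$|\hat z-z|\le3\sqrt\epsilon+0.05R_0=0.1R_0 .$$
Since always $|\hat z-z|\le2R_0$, we get $\mathbb E|\hat z-z|^2\le R_0^2/20$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error for a scalar parameter is at least the reciprocal of the sum of the mean Fisher information and the Fisher information of the prior. The latter is $\pi^2/h^2$ here. The regularity conditions hold because the prior vanishes at its endpoints and the finitely many state probabilities are smooth in $\theta$.

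Apply it to each $z_j$, conditionally on the other coordinates and on the variables conditioned on in Theorem 4.1. Jensen's inequality then gives
$$\frac{(d-1)h^2}{20}\ge\frac{d-1}{\gamma^2\bar J+\pi^2/h^2}.$$
Hence $\bar J\ge10/(\gamma h)^2\ge cd/(\delta^2\epsilon)=ck\psi$.

In the first case this gives $\rho\ge c\psi$. In the second, $k\psi\ge1/\epsilon_0$ absorbs the additive constant in $\bar J$, and $\rho\ge c\sqrt\psi$. In both cases $\rho\ge c(\psi+\sqrt\psi)$. Finally, $\rho\le Cn\lambda^2/m$. ∎

## C Detailed Proofs for Section 5

### C.1 Proof of Proposition 5.1

Take unit vectors $x,y$ and $\tau\le2m/\lambda^2$. Let $\hat\Sigma_1,\hat\Sigma_2$ be the two batch averages of $X_tY_t^\top$ in a round. The vectors $f=\hat\Sigma_1x$ and $f'=\hat\Sigma_2y$ are independent, with means $\Sigma x$ and $\Sigma y$. Their covariances are at most $6I/\tau$. Thus
$$\mathbb E|f|^2,\ \mathbb E|f'|^2\le\lambda^2+\frac{6m}\tau\le\frac{8m}\tau,\qquad\operatorname{Var}\langle f,f'\rangle\le\frac6\tau\big(\mathbb E|f|^2+\mathbb E|f'|^2\big)\le\frac{Cm}{\tau^2}.$$
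Given $f,f'$, the average of $\langle Rf,Rf'\rangle$ over the $p$ scans has mean $\langle f,f'\rangle$ and variance at most $2|f|^2|f'|^2/(pr)$. The rounds are independent, so
$$\mathbb E\langle y,(\hat A-A)x\rangle^2\le\frac{Cm^2}{\lambda^4\tau^2b\min\{m,pr\}}.$$

Let $s=C_1\psi'$ with $C_1$ large. Choose $b=\lceil s\rceil$ and $\tau=\lceil m\lambda^{-2}\min\{1,\sqrt s\}\rceil$. Then $\tau^2b\ge m^2s/\lambda^4$, which proves (5.1). Since $m\sqrt s\ge1$, the segment has $2b\tau\le Cm\lambda^{-2}(s+\sqrt s)$ samples. ∎

### C.2 Proof of Proposition 5.2

Let $K$ be a large absolute constant. Put $h_j=K^jh$, $B_j=B+(h_j-h)I$ and $\|x\|_j^2=\langle x,B_jx\rangle_{\mathcal H}$. Then $h_jI\preceq B_j\preceq B_{j+1}$, and a query for $B$ supplies one for $B_j$ with the same tolerance.

A *$\beta$-solver at level $j$* maps any $y$ to some $z$ with
$$\|z-B_j^{-1}y\|_j\le\beta\|B_j^{-1}y\|_j .$$
A $\beta$-solver at level $0$ has the accuracy claimed, because $B\succeq hI$. At the first level with $h_j\ge16$, the map $y\mapsto y/h_j$ is a $\frac14$-solver of cost zero. We descend from that level using two steps.

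**Refinement.** Let $\mathcal S$ be a $\frac14$-solver at level $j$, and let $z_*=B_j^{-1}y$. Starting from $z=0$, repeat
$$z^+=z+\mathcal S(y-B_jz-e),$$
where $B_jz+e$ is a query of tolerance $\beta h_j/20$. Since $\|B_j^{-1}e\|_j\le(\beta/20)\|z\|_j$,
$$\|z^+-z_*\|_j\le\tfrac14\|z-z_*\|_j+\tfrac54\|B_j^{-1}e\|_j\le\tfrac12\|z-z_*\|_j+\tfrac\beta{16}\|z_*\|_j .$$
So $\lceil\log_2(2/\beta)\rceil$ repetitions give a $\beta$-solver.

**Descent.** Suppose we have a $K^{-4}$-solver at level $j+1$. The operator $N=2h_{j+1}B_{j+1}^{-1}-I$ is self-adjoint for $\|\cdot\|_{j+1}$, with spectrum in $[-1,1]$. With $w=B_{j+1}^{-1}y$, we have $B_j^{-1}y=f(N)w$, where
$$f(x)=\frac{2K}{K+1-(K-1)x}=\sqrt K\Big(1+2\sum_{i\ge1}\varrho^iT_i(x)\Big),\qquad\varrho=\frac{\sqrt K-1}{\sqrt K+1}.$$
This is the Poisson kernel expansion in the Chebyshev polynomials $T_i$. Its coefficients sum to $K$. Those beyond degree $D_0=\lceil\sqrt K\log K\rceil$ sum to at most $K\varrho^{D_0}\le1/K$.

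In the norm $\|\cdot\|_{j+1}$, the solver gives $w_0$ within $K^{-4}\|w\|_{j+1}$ of $w$. It also applies $N$ to any $x$ with error at most $2K^{-4}\|x\|_{j+1}$. Use it to compute
$$w_1=Nw_0+e_1,\qquad w_{i+1}=2Nw_i-w_{i-1}+e_{i+1},$$
where the errors satisfy $\|e_{i+1}\|_{j+1}\le4K^{-4}\|w_i\|_{j+1}$. Then
$$w_i=T_i(N)w_0+\sum_{l=1}^iU_{i-l}(N)e_l ,$$
where the second-kind polynomials satisfy $|U_l|\le l+1$ on $[-1,1]$. By induction on $i\le D_0$,
$$\|w_i\|_{j+1}\le2\|w\|_{j+1},\qquad\|w_i-T_i(N)w\|_{j+1}\le9D_0^2K^{-4}\|w\|_{j+1}.$$

Return $z=\sqrt K\big(w_0+2\sum_{i=1}^{D_0}\varrho^iw_i\big)$. We have $\|\cdot\|_j\le\|\cdot\|_{j+1}$ and $\|w\|_{j+1}\le\|B_j^{-1}y\|_j$. Therefore
$$\|z-B_j^{-1}y\|_j\le\big(K^{-1}+9D_0^2K^{-3}\big)\|B_j^{-1}y\|_j .$$
For large $K$, this is a $\frac14$-solver at level $j$.

**Cost.** Let $c_j$ be the cost of the $\frac14$-solver at level $j$. The two steps give
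$$c_j\le(D_0+1)\lceil\log_2(2K^4)\rceil\Big(c_{j+1}+(K^{-4}h_{j+1}/20)^{-2/3}\Big).$$
The prefactor is $O(\sqrt K\log^2K)$. Fix $K$ so large that it is at most $K^{2/3}/2$. Then
$$c_jh_j^{2/3}\le\tfrac12c_{j+1}h_{j+1}^{2/3}+C,$$
so $c_0\le Ch^{-2/3}$. A final refinement at level $0$ gives the stated cost. Each level keeps $O(1)$ vectors. ∎

### C.3 Proof of Proposition 5.3

Let $L=\lceil C_1\Lambda\rceil$ and $\beta=c_1\sqrt\epsilon/\Lambda^2$. Here $C_1$ is large, and $c_1$ is then chosen small. Draw $x_0\sim N(0,I_d)$. With probability at least $0.99$,
$$c\le|\langle v,x_0\rangle|\le C,\qquad|x_0|\le C\sqrt d .$$
Fix such an $x_0$. The procedure runs in stages $h=1,\frac12,\frac14,\dots$, starting with $\mu=2$. It maintains
$$h\le\mu-a_1\le2h.\tag{C.1}$$

**One stage.** Condition on the earlier stages and assume (C.1). Put $B=\mu I-A$. The matrix $hB^{-1}$ has top eigenvalue $\phi=h/(\mu-a_1)\in[\frac12,1]$. For $t<L$, let $x_{t+1}$ be $h$ times the output of Proposition 5.2 on $x_t$.

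Consider two Hilbert norms on random vectors:
$$\|x\|^2=\mathbb E|x|^2,\qquad\|x\|_*^2=\mathbb E\big(|x|^2+d\langle v,x\rangle^2\big).$$
For both, $B$ is self-adjoint and $hI\preceq B\preceq4I$. The argument of each query is independent of its matrix $\hat A$. Hence (5.1) gives the query hypothesis of Proposition 5.2 in both norms. The procedure does not depend on the norm, so both conclusions hold.

Write $\bar x_t=x_t/\phi^t$ and $F=hB^{-1}/\phi$. Then $\bar x_{t+1}=F\bar x_t+e_t$, where in either norm $e_t$ is at most $2\beta$ times as large as $\bar x_t$. The matrix $F$ is a contraction that fixes $v$. Thus, for $t\le L$,
$$\|\bar x_t-F^tx_0\|_*\le\big((1+2\beta)^t-1\big)\|x_0\|_*\le CL\beta\sqrt d.\tag{C.2}$$
By Markov's inequality, with probability at least $1-C(L\beta)^2$,
$$|\langle v,\bar x_L\rangle|\ge c,\qquad|\bar x_L|\le C\sqrt d.\tag{C.3}$$

**Phase I: locating the shift.** Suppose $h>\delta/4$. On (C.3), the estimate $\hat\phi=|x_L|^{1/L}$ satisfies $|\phi/\hat\phi-1|\le1/10$. So $\hat a=\mu-h/\hat\phi$ is within $h/5$ of $a_1$. The new shift $\hat a+3h/4$ satisfies (C.1) for $h/2$, with a margin of $h/20$.

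There are $O(\Lambda)$ stages. Hence (C.3) holds in all of them with probability at least $0.99$.

**Phase II: convergence.** Stop after the first stage with $h\le\delta/4$. In that stage, the second eigenvalue of $F$ is at most $2h/(2h+\delta/2)\le\frac12$. Let $P=I-vv^\top$. By (C.2), $\|\langle v,\bar x_t\rangle\|\le C$. Therefore
$$\|P\bar x_{t+1}\|\le\tfrac12\|P\bar x_t\|+2\beta\big(\|P\bar x_t\|+C\big),$$
and so
$$\|P\bar x_L\|\le C(3/4)^L\sqrt d+C\beta .$$
By Markov's inequality and (C.3), the output $\hat v=x_L/|x_L|$ has $\operatorname{dist}(\hat v,v)^2\le\epsilon/2$, outside a further event of probability $0.01$.

The stage costs form a geometric series. Their sum is at most $CL(\beta\delta)^{-2/3}\log(2/\beta)$, which gives the bound on $W$. ∎

### C.4 Proof of Theorem 5.4

We may assume $q\le m$. Use words of $O(\Lambda^3)$ bits and sketches with $r=\min\{m,\lfloor cS/\Lambda^3\rfloor\}$ rows. The signs are read from the seed. The $O(r+d\Lambda)$ stored words fit in $S$ bits.

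**Passes.** Let $s_i=\eta_i^{-2/3}/W$, so that $\sum_is_i=1$. Give the queries consecutive disjoint segments, and scan segment $i$ exactly $p_i=\lceil qs_i\rceil$ times. The last scan of one segment and the first scan of the next take place in the same pass. The number of passes is $1+\sum_i(p_i-1)<1+q$, hence at most $q$.

**Samples.** We have $\min\{m,p_ir\}\ge s_ik/\Lambda^C$ and $\eta_i^{-2}=s_i^3W^3$. The parameter of Proposition 5.1 therefore satisfies
$$\psi_i'\le\Lambda^C\,\frac dk\,s_i^2W^3\le\Lambda^Cs_i^2\psi .$$
Summing over the queries,
$$n\le\Lambda^C\frac m{\lambda^2}\sum_i\big(s_i^2\psi+s_i\sqrt\psi\big)\le\Lambda^CN_* .$$

**Precision.** Store each number with $w_0=\lceil C_2\Lambda^3\rceil$ bits on either side of the binary point. Consider a stage that satisfies (C.1), and at first ignore overflow. For fixed data and signs the stage is linear, so the rounding errors propagate separately.

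Each error passes through the rest of its own query, and then through $O(\Lambda^2)$ complete operations. An operation is a query, a solver call or a linear combination. There are $O(1)$ of them at each level of the recursion, and $O(L\log(1/\beta))$ at the top.

The rest of a query multiplies the size of the error by $e^{O(\Lambda)}$ in $L^2$, because $\mathbb E|X|^2|Y|^2\le6md$ and the sketch entries are bounded. Each later operation uses only fresh samples. By (5.1) and Appendix C.2, it also multiplies the $L^2$ norm by $e^{O(\Lambda)}$.

There are $e^{O(\Lambda)}$ roundings, so their total effect has $L^2$ norm at most $2^{-w_0}e^{O(\Lambda^3)}$. The same count bounds the $L^2$ norm of every stored number by $e^{O(\Lambda^3)}$.

Take $C_2$ large and apply Markov's inequality and a union bound. With probability at least $0.99$, no such stage overflows, and each $\bar x_L$ changes by less than $e^{-\Lambda^2}$. The margins in Appendix C.3 absorb this change and the rounding of $\mu$. ∎

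### C.5 Proof of Corollary 5.5

Apply Theorem 5.4 with $q=1$, $\kappa=1$ and accuracy $c\epsilon$. Then let $\hat u$ be the normalized average of $X_tY_t^\top\hat v$ over $n'=\lceil Cm/(\epsilon\lambda^2)\rceil$ further samples.

For a suitable common sign of $(u,v)$, the mean of this average is within $\lambda\sqrt{c\epsilon}$ of $\lambda_1u$. Its total variance is at most $6m/n'$. Markov's inequality gives the required accuracy. The sample bound follows from
$$\frac1{\lambda\Delta}\sqrt{\frac{md}\epsilon}\le\frac m{\lambda^2}+\frac d{\epsilon\Delta^2}.$$

For the lower bound, Theorem 4.2 gives $n\ge cd/(\epsilon\Delta^2)$, after enlarging $S$ if necessary. Next take $Y\sim N(0,I_d)$ and $X=\lambda uY^{(1)}+\xi$, with independent $\xi\sim N(0,I_m)$. This satisfies Assumption 2.2.

A spherical cap contains $e^{cm}$ unit vectors $u$ whose pairwise distances lie between $3\sqrt\epsilon$ and $C\sqrt\epsilon$. The Kullback–Leibler divergence between any two of the resulting $n$-sample laws is $n\lambda^2|u-u'|^2/2\le Cn\lambda^2\epsilon$. Fano's inequality gives $n\ge cm/(\epsilon\lambda^2)$. ∎
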